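# Sharp Geometric Error Rates for Parabolic Moving Interface Problems with $L^p$-in-Time Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a moving interface is replaced by an approximation at distance $\delta$, as happens when an XI-PINN learns its level set function, one expects an energy error of order $\delta^{1/2}$. We determine how this rate depends on the speed of the interface. We consider $C^2$ interfaces, homogeneous jump conditions, bounded sources, Lipschitz initial values, and velocities in $L^p(0,T;C_b^2)$. In every dimension, the largest exponent valid for all ratios $K$ of the diffusion coefficients is $\min\{p-1,1\}/2$. For fixed $1<p<2$ and large $K$, the best exponent exceeds $(p-1)/2$ by a quantity of exact order $\sqrt{\log K/K}$. The lower bounds on the error come from rigid translations of a smooth convex body.

## 1. Introduction

Diffusion through two materials separated by a moving surface occurs in models of phase change and two-phase flow. A computation rarely knows this surface exactly, so its error analysis must account for a misplaced interface.

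Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, divided by $\Gamma(t)$ into $\Omega^\pm(t)$. We study

$$
\begin{cases}
\partial_tu-\nabla\cdot(\beta\nabla u)=f&\text{in }\Omega^\pm(t),\quad 0<t<T,\\
[u]=[\beta\nabla u\cdot\mathbf n]=0&\text{on }\Gamma(t),\\
u|_{\partial\Omega}=g,\quad u(\cdot,0)=u_0,
\end{cases}\tag{1.1}
$$

where $\beta=\beta^\pm$ in $\Omega^\pm(t)$ and the interface is carried by a velocity field $\mathcal V$. After rescaling time, $\{\beta^+,\beta^-\}=\{1,K\}$ with contrast $K>1$.

The XI-PINN method of Bi, Deng and Zhu [2] can represent $\Gamma(t)$ by a learned flow map. If the learned interface is within distance $\delta$ of the true one and $u_\delta$ is the corresponding solution, their Theorem 3.8 gives

$$
\|u-u_\delta\|_{L^2(0,T;H^1(\Omega))}\le C\delta^\gamma\tag{1.2}
$$

with $\gamma=1/2$. The statement does not quantify the speed of the interface. Its proof uses a piecewise Besov bound on $\nabla u$ that is not derived from the data. We ask which exponent the motion actually permits.

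The exponent $1/2$ is familiar for stationary geometry [10, 12]. Escauriaza and Seo [6] proved square integrability of the gradient along Lipschitz interfaces. The closest positive result is that of Dong and Xu [5], who bound the gradient locally when the interface is $C^{1,\mathrm{Dini}}$ in space and Hölder continuous of order greater than $1/2$ in time. This covers velocities that are $L^p$ in time with $p>2$. For $p<2$, the only earlier bound known to us comes from higher integrability of the gradient for measurable coefficients. It gives a small exponent depending on $K$; see [4, 8] for the limits of such estimates.

Isolated singularities caused by square-root motion are also known. Self-similar examples appear in [7, 8], and Burdzy, Chen and Sylvester [3] showed that a moving insulated boundary can concentrate heat. Our example uses this sweeping mechanism, at finite contrast and at all times of a Cantor set.

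Let $\gamma_*(p,K)$ be the supremum of the exponents for which (1.2) holds for every problem and perturbation allowed in Section 2.1, with $C$ depending on the problem. Put

$$\mu_K=\sqrt{\log(eK)/K}.$$

We prove the following in every dimension, with an absolute constant $c_0>0$.

1. If $p\ge2$, then (1.2) holds with $\gamma=1/2$.
2. If $1<p<2$, then
$$
\min\Big\{\frac12,\ \frac{p-1}2+c_0\mu_K\Big\}\le\gamma_*(p,K)\le\frac{p-1}2+\frac{7\mu_K}{p-1}.\tag{1.3}
$$
3. If $p=1$, then $c_0\mu_K\le\gamma_*(1,K)\le4\mu_K^{1/2}$. Hence no positive exponent serves all contrasts.
4. For smooth translations of bounded path length and speed at most $V\ge1$, the error is $O((V\delta)^{1/2})$. No smaller power of $V$ in front of $\delta^{1/2}$ serves all contrasts.

The loss occurs at practical contrasts: for $K=1000$ and $p<3/2$ we obtain $\gamma_*\le0.45$.

Section 2 fixes the setting. Section 3 proves the error bounds, Section 4 constructs the examples, and Section 5 records what remains open.

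## 2. The level set formulation

### 2.1. Exact and approximate interfaces

We make two assumptions throughout.

**(A1)** $\mathcal V\in L^p(0,T;C_b^2(\mathbb R^d))$, $1\le p\le\infty$, has flow $\mathbf X_t$. The interface is the zero set of $\phi(\cdot,t)=\phi_0\circ\mathbf X_t^{-1}$, where $\phi_0\in C^2(\mathbb R^d)$ has nonzero gradient on its zero set. The sets $\overline{\Omega^-(t)}=\{\phi(\cdot,t)\le0\}$ lie in one compact subset of $\Omega$.

**(A2)** $f$ is bounded, $u_0$ is Lipschitz, and $g$ is the trace of a function in $H^1(\Omega\times(0,T))$.

By Gronwall's inequality, the interfaces are uniformly $C^2$, and $\phi$ and $\nabla\phi$ are jointly continuous. Set

$$S_h(t)=\{x:\operatorname{dist}(x,\Gamma(t))\le h\},\qquad v(t)=1+\|\mathcal V(\cdot,t)\|_\infty .$$

A point that changes phase lies on the interface at some intermediate time. Therefore

$$
\{\beta(\cdot,s)\ne\beta(\cdot,t)\}\subset S_h(s),\qquad h=\int_s^tv.\tag{2.1}
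$$

For $0<\delta\le1$, a *$\delta$-perturbation* is a measurable coefficient $\beta_\delta\in\{1,K\}$ that equals $\beta$ outside $S_\delta=\{(x,t):x\in S_\delta(t)\}$. This is the property of the learned interface used in [2]. Let $u_\delta$ be the weak solution with coefficient $\beta_\delta$ and the same data. Testing the difference of the equations with $u-u_\delta$ gives, as in [2],

$$
\|u-u_\delta\|_{L^2H^1}\lesssim\|\nabla u\|_{L^2(S_\delta)}.\tag{2.2}
$$

Constants in $\lesssim$ may depend on the problem, but not on the length scales involved. Only small $\delta$ needs attention.

### 2.2. Two classical estimates

Write $Q_r(x,t)=B_r(x)\times(t-r^2,t]$.

**(F1) De Giorgi–Nash estimate** [9, Ch. III]. Suppose $1\le b\le K$ is measurable and $\partial_tw-\nabla\cdot(b\nabla w)=F+\nabla\cdot G$ in $Q_2$. For some $\nu>0$ and $C$ depending only on $d,K$,

$$\|w\|_{C^\nu(Q_1)}+\|\nabla w\|_{L^2(Q_1)}\le C\big(\|w\|_{L^2(Q_2)}+\|F\|_\infty+\|G\|_\infty\big).$$

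In particular, bounded solutions on $\mathbb R^d\times(-\infty,0]$ with $F=G=0$ are constant.

**(F2) Transmission estimate.** Let $A_t=-\nabla\cdot(\beta(\cdot,t)\nabla)$ on $L^2(\mathbb R^d)$. There is $r_0\in(0,1]$ such that, for $w\in D(A_t)$, $c\in\mathbb R$, $0<h\le r\le r_0$, and concentric balls centered on $\Gamma(t)$,

$$
\frac1h\int_{S_h(t)\cap B_{2r}}|\nabla w|^2\lesssim r\int_{B_{4r}}|A_tw|^2+r^{-3}\int_{B_{4r}}|w-c|^2.\tag{2.3}
$$

This is the rescaled local piecewise $H^2$ estimate [11, Ch. 4], followed by the trace inequality on translates of the interface. The tube $S_h(t)$ is covered by $O(r^{1-d})$ such balls $B_{2r}$, whose doubles have bounded overlap.

### 2.3. Localization

Multiply $u$ by a cutoff in $C_c^\infty(\Omega)$ that equals one near the compact set in (A1). Where the cutoff varies, $u$ solves a constant-coefficient heat equation, so $u$ and $\nabla u$ are bounded there.

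In Section 3 we may thus assume that $u$ solves (1.1) on $\mathbb R^d$, has compact spatial support, and has a bounded source and Lipschitz initial value. It is bounded by the maximum principle.

## 3. Error analysis

### 3.1. Hölder continuity

At small scales the coefficient is a monotone function of one space variable. We first study this situation probabilistically. Let $b(x,t)$ be smooth on $\mathbb R^2$ with bounded derivatives, and suppose that

$$1\le b\le K,\qquad\partial_xb\le0,\qquad dY_t=\sqrt{2b(Y_t,t)}\,dB_t,$$

where $B$ is a Brownian motion. The next lemma uses monotonicity to obtain a power of $K$ better than $-1/2$. This gain produces the logarithm in $\mu_K$.

**Lemma 3.1.** *If $Y_s=x$, then for $t>s$ and $\rho\ge0$,*

$$\mathbb P\big(Y_t>x+\rho\sqrt{t-s}\big)\ge cK^{-7/15}e^{-\rho^2/2},$$

*where $c>0$ is absolute.*

*Proof.* By translation and scaling, take $Y_0=2$ and final time $1$. Define a symmetric function $F$ on $\mathbb R^2$ as follows. For $x\le y$, put $z=4y-x$, and let $F=y^2z^{-9/8}$ if $y>0$ and $F=0$ otherwise. For $x<y$ and $y>0$,

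$$F_{xx}\ge0,\qquad\Delta F=z^{-25/8}\Big(2\big(z-\tfrac92y\big)^2+\tfrac9{64}y^2\Big)\ge0.$$

Hence

$$b(x,t)F_{xx}+b(y,t)F_{yy}=b(y,t)\Delta F+\big(b(x,t)-b(y,t)\big)F_{xx}\ge0.$$

The left side is also nonnegative as a distribution on $\mathbb R^2$. Indeed, $F$ is $C^1$ across the negative half-axes. On the positive diagonal, approached from $x<y$, we have $F_y-F_x=\frac38y^2z^{-17/8}>0$, so the singular parts of $F_{xx}$ and $F_{yy}$ are positive. Homogeneity of degree $7/8$ excludes a contribution at the origin.

If $Y'$ is an independent copy of $Y$, the equation for their joint density now shows that $\mathbb EF(Y_t,Y_t')$ is nondecreasing. Put $M=\max\{Y_t,Y_t',0\}$. Since $F(Y_t,Y_t')\le3^{-9/8}M^{7/8}$, with equality at $t=0$, we get $\mathbb EM^{7/8}\ge2^{7/8}$. For $t\le1$, the Burkholder–Davis–Gundy inequality gives $\mathbb EM^{14}\le CK^7$. By Hölder's inequality,

$$2^{7/8}-1\le\mathbb E[M^{7/8};M>1]\le CK^{7/16}\,\mathbb P(M>1)^{15/16}.$$

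Thus $\mathbb P(Y_t>1)\ge cK^{-7/15}$ for all $t\le1$.

The tail $P(y,t)=\mathbb P(Y_t>y)$ solves $P_t=(bP_y)_y$. On $y>1$, the function $\psi=\operatorname{erfc}((y-1)/(2\sqrt t))$ is decreasing and convex in $y$, so $(b\psi_y)_y\ge\psi_{yy}=\psi_t$. Comparison gives $P\ge cK^{-7/15}\psi$ there. Evaluate at $(2+\rho,1)$. ∎

Self-similar barriers are a standard tool for small-ball probabilities of controlled martingales [1]. We use one outside a central region and apply Lemma 3.1 inside it.

**Lemma 3.2.** *There is an absolute $c_0\in(0,1/2)$ such that, if $R\ge1$, $L>0$ and $Y_{-R^2}=x$, then*

$$\mathbb P(|Y_{-1}|\le L)\le C(K,L)\,R^{-c_0\mu_K}e^{-|x|/R}.$$

*Proof.* Put $\alpha=c_0\mu_K$, $a=\frac1{20}\sqrt{\log(eK)}$, and

$$W(y)=\operatorname{erfc}\frac{(|y|-a)_+}{2\sqrt K},\qquad w(x,t)=(-t)^{-\alpha/2}W\Big(\frac x{\sqrt{-t}}\Big).$$

For $|y|>a$ we have $W''=\frac{|y|-a}{2K}|W'|$ and $W\le\sqrt{\pi K}\,|W'|$. Consequently

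$$bW''+\tfrac y2W'+\tfrac\alpha2W\le\tfrac12\big(\alpha\sqrt{\pi K}-a\big)|W'|\le0$$

if $c_0\le1/(20\sqrt\pi)$. So $w(Y_t,t)$ is a supermartingale until $Y$ reaches the central region $|x|\le a\sqrt{-t}$.

Suppose $Y$ is in that region at time $-\tau$, where $w=\tau^{-\alpha/2}$. Let it make a *run*, lasting until time $-\tau/(16K)$. By Lemma 3.1, it ends to the right of $(a+1)\sqrt\tau$ with probability at least

$$cK^{-7/15}e^{-8a^2-2}\ge c_1K^{-0.49}.$$

On that event the final value of $W$ is at most $\operatorname{erfc}2<1/2$. The expected final value of $w$ is therefore at most

$$\tau^{-\alpha/2}(16K)^{\alpha/2}\big(1-\tfrac{c_1}2K^{-0.49}\big)\le\tau^{-\alpha/2}.$$

The last inequality holds for all $K\ge1$ when $c_0$ is small, because $K^{-0.01}\log^{3/2}(eK)$ is bounded.

Starting at time $-R^2$, alternate between waiting for the central region and making a run. Stop at time $-1$, or at the end of the run then in progress. This stopping time $\varsigma$ lies in $[-1,-1/(16K)]$, and the number of runs is bounded. The strong Markov property gives

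$$\mathbb Ew(Y_\varsigma,\varsigma)\le R^{-\alpha}W(x/R)\le C(K)R^{-\alpha}e^{-|x|/R}.$$

Given $|Y_{-1}|\le L$, Chebyshev's inequality gives $|Y_\varsigma|\le L+2\sqrt K$ with probability at least $1/2$. In that case $w(Y_\varsigma,\varsigma)\ge c(K,L)>0$, which proves the lemma. ∎

**Theorem 3.3.** *Under (A1)–(A2), for $0\le\alpha<c_0\mu_K$, the localized solution satisfies*

$$|u(x,t)-u(y,t)|\lesssim|x-y|^\alpha\qquad(x,y\in\mathbb R^d,\ 0\le t\le T).\tag{3.1}$$

*Proof.* The case $\alpha=0$ is boundedness. For $\alpha>0$ we use a blow-up argument in the form given by Serra [13].

*Step 1: rescaling.* Extend $u$, $\beta$ and $\phi$ to $t<0$ by their initial values. This adds a source $\nabla\cdot G$, where $G=-\beta\nabla u_0\mathbf 1_{t<0}$ is bounded. Suppose that

$$\Theta_k=\sup_{\rho\ge1/k}\ \sup_z\ \rho^{-\alpha}\operatorname*{osc}_{Q_\rho(z)}u\longrightarrow\infty.$$

Choose $\rho_k$ and $z_k=(x_k,t_k)$ attaining at least half of $\Theta_k$. Then $\rho_k\to0$. Since $u_0$ is Lipschitz and $u$ has compact spatial support, we may assume $z_k\to z_*$. Set

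$$u_k(x,t)=\frac{u(x_k+\rho_kx,t_k+\rho_k^2t)-u(z_k)}{\Theta_k\rho_k^\alpha},\qquad t\le0.$$

The rescaled $f$ and $G$ tend uniformly to zero. By (F1), a subsequence converges locally uniformly to a function $u_\infty$ with locally square integrable gradient, and

$$
\operatorname*{osc}_{Q_1(0)}u_\infty\ge\tfrac12,\qquad\operatorname*{osc}_{Q_R(z)}u_\infty\le R^\alpha\quad\text{for all }z\text{ and }R\ge1.\tag{3.2}
$$

*Step 2: the limit equation.* Let $b$ be a weak-star limit of the rescaled coefficients $\beta_k$. The rescaled interfaces have locally bounded area. Thus, for any test field $\eta$, the measures $\nabla\cdot(\beta_k\eta)$ have bounded mass, and integration by parts gives

$$\iint\beta_k\eta\cdot\nabla(u_k-u_\infty)\to0.$$

It follows that $\partial_tu_\infty=\nabla\cdot(b\nabla u_\infty)$.

If $\phi(z_*)\ne0$, then $b$ is constant. Otherwise $\nabla\phi(z_*)\ne0$ and, locally uniformly,

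$$\rho_k^{-1}\phi(x_k+\rho_kx,t_k+\rho_k^2t)=c_k(t)+\nabla\phi(z_*)\cdot x+o(1).$$

After an orthogonal change of variables, $b=b(x_1,t)$ is therefore nonincreasing in $x_1$.

For $e\perp e_1$, the difference $u_\infty(x+e,t)-u_\infty(x,t)$ is a bounded solution, so it is constant by (F1). Sublinear growth makes this constant zero. Hence $u_\infty$ depends on one space variable, which we call $x$.

*Step 3: the limit is constant.* Put $q=\partial_xu_\infty$. Extend $b$ by $1$ to positive times and mollify it to obtain $b_n$. Fix $t<0$ and $\varphi\in C_c^\infty(\mathbb R)$. Let $\psi_n$ be the bounded solution of

$$\partial_s\psi_n+b_n\partial_x^2\psi_n=0\quad(s<t),\qquad\psi_n(\cdot,t)=\varphi.$$

Testing the equation for $u_\infty$ with $\partial_x\psi_n$ gives, for almost every $s<t$,

$$\int u_\infty(\cdot,t)\varphi'=-\int q(\cdot,s)\psi_n(\cdot,s)+\int_s^t\!\!\int q\,(b_n-b)\,\partial_x^2\psi_n.$$

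The function $\partial_x\psi_n$ solves a backward equation in divergence form. Its energy estimate with weight $e^{|x|}$ bounds $\int_s^t\!\int e^{|x|}|\partial_x^2\psi_n|^2$ independently of $n$. Also $q(b_n-b)\to0$ in $L^2$ with weight $e^{-|x|}$. The last term therefore tends to zero.

Since $\psi_n(x,s)=\mathbb E[\varphi(Y_t)\mid Y_s=x]$, Lemma 3.2 applies after a time translation. For large $R$ and almost every $s\in(-2R^2,-R^2)$, it yields

$$\Big|\int u_\infty(\cdot,t)\varphi'\Big|\lesssim R^{-c_0\mu_K}\int|q(x,s)|e^{-|x|/(2R)}\,dx.$$

By (F1) and (3.2), the mean of $|q|$ on any cylinder of radius $R$ is $O(R^{\alpha-1})$. Averaging in $s$ bounds the right side by $CR^{\alpha-c_0\mu_K}\to0$. So $u_\infty$ is constant in space, and by its equation also in time. This contradicts (3.2). ∎

### 3.2. Energy near the interface

We regularize the Dirichlet energy at length scale $\varepsilon$ by the Moreau–Yosida construction. Fix $0\le\alpha<c_0\mu_K$ and write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm. For $0<\varepsilon\le r_0$, set

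$$J_t=(I+\varepsilon^2A_t)^{-1},\qquad w_\varepsilon(t)=J_tu(t),\qquad z_\varepsilon=u-w_\varepsilon=\varepsilon^2A_tw_\varepsilon.$$

**Lemma 3.4.** *For $0<h\le\varepsilon$, we have $\int_{S_h(t)}|\nabla w_\varepsilon|^2\lesssim h\,m(t)$, where*

$$m(t)=\min\Big\{\varepsilon^{2\alpha-2},\ \min_{\varepsilon\le r\le r_0}\big(r\|A_tw_\varepsilon\|^2+r^{2\alpha-2}\big)\Big\}.$$

*Proof.* Sum (2.3) over the covering, taking for $c$ the value of $u$ at each center. By (3.1), the sum is at most a constant times

$$r\|A_tw_\varepsilon\|^2+r^{-3}\|z_\varepsilon\|^2+r^{2\alpha-2}.$$

Since $r^{-3}\varepsilon^4\le r$, this proves the second bound.

For the first, let $u^\varepsilon$ be a spatial mollification at scale $\varepsilon$, so that $|u-u^\varepsilon|+\varepsilon|\nabla u^\varepsilon|\lesssim\varepsilon^\alpha$. The function $Z=w_\varepsilon-u^\varepsilon$ solves

$$Z-\varepsilon^2\nabla\cdot(\beta\nabla Z)=u-u^\varepsilon+\varepsilon^2\nabla\cdot(\beta\nabla u^\varepsilon).$$

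Test with $\eta Z$, where $\eta=\exp(-|x-x_0|/(\varepsilon\sqrt K))$. Young's inequality gives

$$\int\eta\,\big(Z^2+\varepsilon^2|\nabla Z|^2\big)\lesssim\varepsilon^{d+2\alpha}.$$

Hence $\int_{B_{4\varepsilon}(x_0)}z_\varepsilon^2\lesssim\varepsilon^{d+2\alpha}$ for every $x_0$. Now sum (2.3) with $r=\varepsilon$ over the $O(\varepsilon^{1-d})$ balls. ∎

**Lemma 3.5.** *With $I(\varepsilon)=\int_0^Tv\min\{v,\varepsilon^{-1}\}^{2-2\alpha}\,dt$, we have*

$$E(\varepsilon):=\int_0^T\big(\|A_tw_\varepsilon\|^2+\varepsilon^{-2}\|\nabla z_\varepsilon\|^2\big)\,dt\lesssim I(\varepsilon).$$

*Proof.* Define

$$\Phi_t(\varphi)=\min_{w\in H^1}\Big(\varepsilon^{-2}\|\varphi-w\|^2+\int\beta(\cdot,t)|\nabla w|^2\Big)=\varepsilon^{-2}(\varphi,\varphi-J_t\varphi).$$

Take a partition $\{t_i\}$ of $[0,T]$ with $h_i=\int_{t_i}^{t_{i+1}}v\le\varepsilon$. Use $w_\varepsilon(t_i)$ as a competitor at time $t_{i+1}$. By (2.1) and Lemma 3.4,

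$$\Phi_{t_{i+1}}(u(t_i))-\Phi_{t_i}(u(t_i))\le C_1h_i\,m(t_i).$$

Since $u\in L^2H^1\cap H^1H^{-1}$, we also have

$$\Phi_{t_{i+1}}(u(t_{i+1}))-\Phi_{t_{i+1}}(u(t_i))=2\varepsilon^{-2}\int_{t_i}^{t_{i+1}}\langle\partial_tu,\,u-J_{t_{i+1}}u\rangle\,dt.$$

By (2.1) and dominated convergence, $J_t:L^2\to H^1$ is strongly continuous in $t$. In particular, $m$ is continuous. Summing and refining the partition gives

$$0\le\Phi_T(u(T))\le K\|\nabla u_0\|^2+2\varepsilon^{-2}\int_0^T\langle\partial_tu,z_\varepsilon\rangle\,dt+C_1\int_0^Tvm\,dt.$$

The equation and the splitting $u=w_\varepsilon+z_\varepsilon$ show that

$$\varepsilon^{-2}\langle\partial_tu,z_\varepsilon\rangle=(f,A_tw_\varepsilon)-\|A_tw_\varepsilon\|^2-\varepsilon^{-2}\int\beta|\nabla z_\varepsilon|^2.$$

Consequently $\frac32E(\varepsilon)\le C+C_1\int_0^Tvm\,dt$.

At each time choose $r=\min\{r_0,1/(2C_1)\}/v$. Use the second bound in $m$ if $r\ge\varepsilon$, and the first otherwise. In both cases,

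$$C_1vm\le\tfrac12\|A_tw_\varepsilon\|^2+Cv\min\{v,\varepsilon^{-1}\}^{2-2\alpha}.$$

Absorb the first term and note that $I(\varepsilon)\ge T$. ∎

**Theorem 3.6.** *Assume (A1)–(A2). If $p\ge2$, then (1.2) holds with $\gamma=1/2$. If $1\le p<2$, it holds for every $\gamma\le1/2$ with $\gamma<\frac{p-1}2+c_0\mu_K$.*

*Proof.* Let $r$ range over the numbers $2^j\delta\le r_0$, $j\ge0$, and let $\bar r$ be the largest. Decompose

$$u=z_\delta+\sum_{r<\bar r}(w_r-w_{2r})+w_{\bar r}.$$

We have $\|w_r-w_{2r}\|\le r^2\|A_tw_r\|+4r^2\|A_tw_{2r}\|$. Summing (2.3) with $c=0$ and $h=\delta$, and integrating in time, gives

$$\|\nabla(w_r-w_{2r})\|_{L^2(S_\delta)}^2\lesssim\delta r\big(E(r)+E(2r)\big).$$

Likewise $\|\nabla w_{\bar r}\|_{L^2(S_\delta)}^2\lesssim\delta(E(\bar r)+1)$, and $\|\nabla z_\delta\|_{L^2L^2}^2\le\delta^2E(\delta)$. By (2.2) and Lemma 3.5,

$$
\|u-u_\delta\|_{L^2H^1}\lesssim\delta^{1/2}\sum_r\big(rI(r)\big)^{1/2}.\tag{3.3}
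$$

We may assume $p\le2$. Since $\alpha<1/2$, we have $I(r)\le r^{p+2\alpha-3}\int_0^Tv^p\,dt$. The right side of (3.3) is thus at most

$$C\delta^{1/2}\sum_rr^{(p-2)/2+\alpha}.$$

Choose $\alpha>0$ close to $c_0\mu_K$ with $p+2\alpha\ne2$, and sum the geometric series. ∎

## 4. Examples

When the better conductor advances quickly, it sweeps the gradient into a thin layer ahead of the interface. We make this happen at many times and scales.

### 4.1. Construction of the motion

Fix $0<D<1$ and put $\sigma=2^{-1/D}$. Let $\mathcal C\subset[2,3]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\sigma^2$. For $a>0$ and $t\in[0,3]$, define

$$\tau(t)=\min\{s-t:s\in\mathcal C,\ s\ge t\},\qquad\xi(t)=\frac a2\int_0^t\tau(s)^{-1/2}\,ds.$$

**Lemma 4.1.** *We have $\xi'\in L^p(0,3)$ for $1\le p<2-D$, and $\xi\in C^{1/2}$. For $t_*\in\mathcal C$ and $0\le t<t_*$,*

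$$
a\sqrt{t_*-t}\le\xi(t_*)-\xi(t)\le\Lambda a\sqrt{t_*-t},\qquad\Lambda=\sqrt{1+(1-2\sigma)^{-2}}\le\frac{\sqrt5}{1-D}.\tag{4.1}
$$

*Proof.* The gaps of generation $n$ contribute a constant times $(2\sigma^{2-p})^n$ to $\int|\xi'|^p$. This is summable when $2-p>D$.

The increment in (4.1) equals $a\sum|G|^{1/2}$, where $G$ ranges over the components of $(t,t_*)\setminus\mathcal C$. The lower bound follows because $\mathcal C$ is null.

Suppose first that $t\in\mathcal C$. We claim that $\sum|G|^{1/2}\le\Lambda_0\sqrt{t_*-t}$, where $\Lambda_0=(1-2\sigma)^{-1}$. Induct on the number of generations counted. By self-similarity we may assume that $[t,t_*]$ contains the central gap. The two remaining pieces have lengths $\ell_1,\ell_2\le\sigma^2$, so $\ell_1+\ell_2\le2\sigma^2(t_*-t)$. The sum is then at most

$$\sqrt{t_*-t}+\Lambda_0\big(\sqrt{\ell_1}+\sqrt{\ell_2}\big)\le(1+2\sigma\Lambda_0)\sqrt{t_*-t}=\Lambda_0\sqrt{t_*-t}.$$

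For general $t$, split at $t+\tau(t)$ and apply the Cauchy–Schwarz inequality. The bound on $\Lambda$ follows from $2\sigma\le2^{D-1}\le1-(1-D)/2$. Finally, within a gap, $\xi$ is $1/2$-Hölder with constant $a$. Together with (4.1), this gives $\xi\in C^{1/2}$. ∎

### 4.2. Concentration of the gradient

Let $b(x,t)=K$ for $x<\xi(t)$ and $b(x,t)=1$ for $x>\xi(t)$. Let $U$ solve

$$U_t=(bU_x)_x\ \text{ on }\mathbb R\times(0,3),\qquad U(x,0)=x,\qquad U-x\in L^2H^1.$$

It exists by the usual variational theory, since $b_x\in L^\infty H^{-1}$. The derivative $q=U_x$ solves $q_t=(bq)_{xx}$ with initial value $1$. Mollifying $b$ and passing to the limit shows that $q\ge0$.

**Lemma 4.2.** *Let $R=\sqrt{8K}$ and $0<\alpha\le1$. Suppose that*

$$
\Lambda a<R,\qquad\alpha\ge\frac{2\Lambda a}{R-\Lambda a},\qquad e^{a^2/4}\Big(\frac\alpha a-\frac2{R-a}\Big)>\frac\alpha a+\frac1{\sqrt\pi}.\tag{4.2}
$$

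*Then there are $c,C>0$ such that, for all $t_*\in\mathcal C$ and $0\le t<t_*$, the increment of $U(\cdot,t)$ across $|x-\xi(t_*)|\le C\sqrt{t_*-t}$ is at least $c(t_*-t)^{\alpha/2}$.*

*Proof.* Put $W(y)=(y+R)_+^2$ for $y\le-a$. Continue it as a $C^1$ function by solving

$$W''+\tfrac y2W'+\tfrac\alpha2W=0\qquad(y>-a).$$

This continuation has a zero. Otherwise $\rho=-e^{y^2/4}W'/W$ would satisfy, on all of $[-a,\infty)$,

$$\rho'=\tfrac\alpha2e^{y^2/4}+e^{-y^2/4}\rho^2,\qquad\rho(-a)=-\frac{2e^{a^2/4}}{R-a}.$$

Since $\int_0^ae^{y^2/4}dy\ge\frac2a(e^{a^2/4}-1)$, condition (4.2) gives $\rho(0)>1/\sqrt\pi$. But integrating $(-1/\rho)'\ge e^{-y^2/4}$ over $(0,\infty)$ gives $1/\rho(0)\ge\sqrt\pi$, a contradiction. Set $W=0$ beyond the first zero $y_1>-a$.

Write $y=(x-\xi(t_*))/\sqrt{t_*-t}$ and $w=(t_*-t)^{-\alpha/2}W(y)$. Then $w_t+bw_{xx}$ has the sign of $bW''+\frac y2W'+\frac\alpha2W$. We check this expression using (4.1).

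- For $-R<y<-\Lambda a$, we have $b=K$, and it is at least $2K+y(y+R)\ge2K-R^2/4=0$.
- For $-\Lambda a<y<-a$, it is at least $(y+R)\big(y+\frac\alpha2(y+R)\big)$, which is nonnegative by (4.2).
- For $y>-a$, we have $b=1$, and it vanishes except for a positive point mass at $y_1$. This point lies off the interface, where $q$ is smooth.

Thus $\int qw\,dx=-\int Uw_x\,dx$ is nondecreasing in time. Its initial value is $t_*^{(1-\alpha)/2}\int W\ge\int W>0$. The conclusion follows because $q\ge0$ and $W$ is bounded with compact support. ∎

### 4.3. Lower bounds for the error

**Example 1.** Take $T=3$, $\mathcal V=\xi'(t)e_1$, and

$$u(x,t)=\chi(t)\zeta(x)U(x_1,t),\qquad\zeta(x)=\zeta_1(x_1)\zeta_2(x_2,\dots,x_d).$$

Here $\chi$ is smooth, vanishes for $t\le1/2$, and equals one for $t\ge1$. The cutoffs $\zeta_i$ are smooth with compact support. We require $\zeta_2=1$ near the origin, and $\zeta_1=1$ on a large interval containing the range of $\xi$ and all intervals in Lemma 4.2 in its interior. The factor $\zeta_2$ is omitted if $d=1$.

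If $\beta^-=K$, take for $\Omega^-(0)$ a smooth bounded convex subset of $\{x_1<0\}$ with a flat face in $\{x_1=0\}$. Make it so large that $\beta=b(x_1,t)$ on $\operatorname{supp}\zeta$. If $\beta^-=1$, place the body in $\{x_1>0\}$ instead. Let $\Omega$ be a sufficiently large ball.

Then $u$ solves (1.1) with $u_0=g=0$ and

$$f=\chi'\zeta U-\chi b\,(2\,\partial_1\zeta\,U_x+U\Delta\zeta).$$

This source is bounded, because $U$ is locally bounded by (F1) and $\partial_1\zeta$ is supported away from the interface. So (A1)–(A2) hold for every $1\le p<2-D$.

The approximate interface is $\Gamma(t)+\delta\omega(t)e_1$, where $\omega$ is smooth, $0\le\omega\le1$, $\omega(0)=0$, and $\omega=1$ for $t\ge1/2$. It is exact at $t=0$. Its flow map has Jacobian matrix equal to the identity, so it passes the determinant test in [2, Algorithm 1].

**Theorem 4.3.** *Assume (4.2) and $\frac{1-D}2+\alpha<\frac12$. In Example 1, estimate (1.2) fails for every $\gamma>\frac{1-D}2+\alpha$.*

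*Proof.* Suppose that (1.2) holds. We may assume $\gamma<1/2$. The translate $u(\cdot-\delta e_1,t)$ solves the perturbed problem with source $f(\cdot-\delta e_1,t)$. This source differs from $f$ by $O(\delta)$ in $L^2H^{-1}$, so

$$
\|u_\delta-u(\cdot-\delta e_1)\|_{L^2H^1}\lesssim\delta.\tag{4.3}
$$

Hence $P=\partial_x(\zeta_1U)$ satisfies $\|P-P(\cdot+h)\|_{L^2((2,3)\times\mathbb R)}\lesssim h^\gamma$.

Let $M_hP(x)=h^{-1}\int_x^{x+h}P$. We have

$$M_hP-M_{2h}P=\tfrac12M_h\big(P-P(\cdot+h)\big),\qquad\|M_h\|_{L^2\to L^\infty}\le h^{-1/2}.$$

Summing over dyadic scales between $h$ and $1$ gives

$$
\int_2^3\|M_hP(\cdot,t)\|_\infty^2\,dt\lesssim h^{2\gamma-1}.\tag{4.4}
$$

Now take $h=\sigma^n$. The $2^{n-1}$ gaps of generation $n$ each have length at least $h^2$. The times $t\in(2,3)$ with $h^2/2\le\tau(t)\le h^2$ therefore have measure at least $h^{2-D}/4$.

At each such time, apply Lemma 4.2 with $t_*=t+\tau(t)$. It provides an interval of length $h$ on which $U$ increases by at least $ch^\alpha$. The left side of (4.4) is thus at least $ch^{2\alpha-D}$. Letting $n\to\infty$ yields $2\gamma-1\le2\alpha-D$. ∎

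**Example 2.** Take $K=1000$, $D=1/2$, $a=3.6$ and $\alpha=0.2$, so that $\Lambda=\sqrt5$. Then $2\Lambda a/(R-\Lambda a)<0.198$. In the last inequality of (4.2), the left side exceeds $0.82$ and the right side is below $0.62$. Hence $\gamma_*(p,1000)\le0.45$ for $1\le p<3/2$.

**Theorem 4.4.** *For every $d\ge1$ and $K>1$, we have $\gamma_*(p,K)=1/2$ if $p\ge2$, estimate (1.3) if $1<p<2$, and $c_0\mu_K\le\gamma_*(1,K)\le4\mu_K^{1/2}$. In particular,*

$$\inf_{K>1}\gamma_*(p,K)=\tfrac12\min\{p-1,1\}.$$

*Proof.* The lower bounds on $\gamma_*$ are Theorem 3.6. To see that $\gamma_*\le1/2$, repeat Example 1 with $\xi=0$ and $U=x/b$. Then $\partial_1u$ has a jump, so (4.3) gives $\|u-u_\delta\|_{L^2H^1}\gtrsim\delta^{1/2}$.

For $p<2$ and $0<D<2-p$, choose

$$a=2\sqrt{\log(eK)},\qquad\alpha=\frac{4\Lambda a}R=\sqrt8\,\Lambda\mu_K\le\frac{7\mu_K}{1-D}.$$

We claim that $\gamma_*\le\frac{1-D}2+\alpha$. We may assume that the right side is below $1/2$. Then $\Lambda a\le R/8$, which gives the first two conditions in (4.2). Since $\Lambda\ge\sqrt2$,

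$$\frac2{R-a}\le\frac{16}{7R}\le\frac\alpha{2a},\qquad\frac\alpha a\ge\frac2{\sqrt K}.$$

The third condition follows from $e^{a^2/4}=eK$ and

$$\Big(\frac{eK}2-1\Big)\frac\alpha a\ge\frac{eK-2}{\sqrt K}\ge e-2>\frac1{\sqrt\pi}.$$

Theorem 4.3 now proves the claim. For $p>1$, let $D\uparrow2-p$. For $p=1$, take $1-D=\sqrt{14\mu_K}$ if this is below one; otherwise the stated bound is trivial. ∎

The same obstruction affects smooth motions through the constant in (1.2).

**Corollary 4.5.** *Fix $K$, the initial interface, the compact set in (A1), data satisfying (A2), and $L>0$. For rigid translations of path length at most $L$ and speed at most $V$, where $V\ge1$,*

$$\|u-u_\delta\|_{L^2H^1}\le C(V\delta)^{1/2},$$

*with $C$ independent of the path, $V$ and $\delta$. For every $0\le\kappa<1/2$, the fixed quantities can be chosen so that no such bound $CV^\kappa\delta^{1/2}$ holds, even for $C^\infty$ paths.*

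*Proof.* Use (3.3) with $\alpha=0$. Its proof then needs only a bound on $|u|$, so its constants are uniform over these translations. We have $I(r)\lesssim\min\{V,r^{-1}\}^2$, and the sum in (3.3) is $O(V^{1/2})$.

For the second assertion, take $D$ close to one and $K$ large, so that Theorem 4.3 applies with $\frac{1-D}2+\alpha<\frac12-\kappa$. Extend $\xi$ by constants, mollify it at time scale $\delta^2$, and subtract its initial value. The resulting path has length at most $\xi(3)$. Since $\xi\in C^{1/2}$, it has speed $O(1/\delta)$ and stays within $O(\delta)$ of $\xi$.

Both coefficients in Example 1 are $O(\delta)$-perturbations of this smooth motion. The proposed bound and the triangle inequality would give $\|u-u_\delta\|_{L^2H^1}\lesssim\delta^{1/2-\kappa}$, contradicting Theorem 4.3. ∎

## 5. Conclusion

Under (A1)–(A2), square integrability of the speed is the exact threshold in the $L^p$ scale for the rate $\delta^{1/2}$ to hold at every contrast. Below it, the best exponent valid for all contrasts is $(p-1)/2$. The loss occurs without any deformation of the interface, so monitoring the Jacobian of a learned flow map cannot detect it.

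For $1<p<2$, we have determined the order of the correction at large contrast, but not its constant. For $p=1$, the order of $\gamma_*(1,K)$ between $\mu_K$ and $\mu_K^{1/2}$ remains open. The source in Example 1 is bounded but not smooth, and we have not treated nonzero jump data.
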